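# ON THE SELF-CONSISTENT WINDOW WIDTH IN THE KERNEL ESTIMATE OF A MULTIVARIATE PROBABILITY DENSITY

Claude

*Autonomous unpublished manuscript*

*Abstract*

We study the plug-in window width that serves as its own pilot. For smooth rapidly decreasing product kernels and bounded densities of the corresponding Sobolev class, its behaviour is decided by one constant $\kappa$ of the kernel. In the critical case $\kappa=1$ it has a new order of growth, a random limit, and a power tail given by a Gaussian persistence exponent. The Gaussian kernel in the plane is critical. There the integrated square error is of order $n^{-3/5}$ in probability, yet its mean tends to infinity, even if the bandwidth is kept above $1/n$. The exact exponent of growth is expressed through the persistence exponent of the heat equation in ten dimensions.

*Key words and phrases*: Kernel estimate; plug-in rule; mean integrated square error; degenerate U-statistic; persistence exponent.

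*AMS subject classification*: 62G07, 62G20, 60G15.

**1.** Let $X,X_1,\dots,X_n$ be independent random vectors in $R_p$ with density $f$. Write $K^a(x)=a^pK(ax)$ and

$$f_n(x,a)=\frac1n\sum_{i=1}^nK^a(x-X_i),\qquad I_n(a)=\|f_n(\cdot,a)-f\|^2,\qquad U(a)=EI_n(a).$$

Here $\|\cdot\|$ is the norm of $L_2$, and $a$ may depend on the sample. As in [1], we call $a$ the window width; it is the reciprocal of the usual bandwidth.

Fix an even number $s\ge2$. The following conditions are assumed throughout.

(K) $K(x)=\prod_{j=1}^pK_j(x_j)$. Each $K_j$ is even and has integral one, its moments of orders $1,\dots,s-1$ vanish, and $\alpha_j=\int x^sK_j(x)dx\ne0$. The derivative $K_j^{(s)}$ is Lipschitz, and the derivatives of orders $0,\dots,s+1$ decrease faster than any power.

(F) The density $f$ is bounded, and its weak derivatives up to order $s$ belong to $L_2$.

Put

$$q=2s+p,\qquad L=\sum_{j=1}^p\alpha_j\frac{\partial^s}{\partial x_j^s},\qquad B=\|Lf\|^2,\qquad l=\frac{2s}{p(s!)^2\|K\|^2}.$$

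By Plancherel's theorem $B>0$. The asymptotically optimal window width is $a_n^0=(lBn)^{1/q}$. Absava [1], extending a theorem of Nadaraya [2], replaces it by $F_n(t_n)$, where

$$F_n(t)=\Big\{nl\big(\|Lf_n(\cdot,t)\|^2+b_n\big)\Big\}^{1/q}. \tag{1}$$

Under suitable conditions on $f$, $K$, $b_n$ and the slowly growing pilot $t_n$, it is shown there that $U(F_n(t_n))\sim U(a_n^0)$. We assume only that $t_n$ and $b_n$ are nonrandom and

$$t_n\to\infty,\qquad t_n=o(n^{1/q}),\qquad 0\le b_n\to0 .$$

The pilot estimate in (1) has the same kernel as the final one, so the rule can be applied to its own result. *What does one obtain by repeating it, and how does the answer depend on the dimension?* Define

$$a_n^{(0)}=t_n,\qquad a_n^{(k+1)}=F_n(a_n^{(k)}),\qquad a_n^*=\inf\{t\ge t_n:\ F_n(t)\le t\},$$

with $\inf\emptyset=\infty$ and $I_n(\infty)=\infty$. We shall see that $F_n(t_n)>t_n$ outside an event of negligible probability. Then $a_n^*$ is the first solution of $F_n(t)=t$ after $t_n$, and we call it the self-consistent window width. If the modulus of the Fourier transform $\widehat K$ is nonincreasing along rays, as for the Gaussian kernel, then $F_n$ is nondecreasing by Plancherel's theorem. In that case $a_n^{(k)}\uparrow a_n^*$.

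For $p=1$ such an iteration was proposed by Scott, Tapia and Thompson [3]. Scott and Terrell [4] showed that the diagonal terms bias $\|f_n''\|^2$ at the optimal window width, and Theorem 1 below is what their formula suggests. The later fixed point rules [5], [6] use a pilot different from the final window width. We know of no treatment of the critical case, in which the diagonal terms cancel the other side of the equation exactly. That case is our main subject.

The answer depends on the number

$$\kappa=l\,\|LK\|^2 .$$

If $\kappa<1$, then $a_n^*$ has the optimal order but not the optimal constant. If $\kappa>1$, the iteration diverges with probability tending to one. For $p\ge4$ this happens for every nonnegative kernel satisfying (K). These facts are proved in Section 2.

If $\kappa=1$, then $a_n^*$ is of order $n^{2/(4s+p)}$, and its limit law is given by a first passage time of a stationary Gaussian process (Section 3). To find its risk one needs probabilities that decrease as powers of $n$, possibly large ones. The central limit theorem for degenerate U-statistics [7] and its high-dimensional versions with additive error [8] do not give these, so we prove a comparison with relative error. For random polynomials the analogous step was made in [9] by strong approximation.

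For the Gaussian kernel $\kappa=(p+2)/4$, so the plane is critical. In Section 4 we prove that in this case $n^{3/5}I_n(a_n^*)$ converges in distribution, whereas for every $\beta\ge1$

$$U(a_n^*\wedge n^\beta)=n^{1-\frac85\theta_{10}+o(1)}\to\infty .$$

Here $\theta_{10}$ is the persistence exponent of the heat equation in $R_{10}$ with white noise initial data [10].

**2.** The letters $c,C$ denote positive constants, and $O(n^{-\infty})$ means $O(n^{-D})$ for every $D$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-\infty})$. In such statements $o(1)$ is bounded by a nonrandom null sequence. We write $\xi\prec\zeta$ if, for every $\varepsilon>0$, $|\xi|\le n^\varepsilon\zeta$ w.o.p., uniformly in the parameters.

The sample functions of $t$ or $\log t$ estimated below have, on $1\le t\le n^\beta$, nonrandom Lipschitz constants polynomial in $n$. A union bound over a polynomially fine grid therefore makes each such estimate valid simultaneously for all $t$. We use this without further comment.

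A symmetric function $G(x,y)$ is called canonical if $EG(x,X)=0$ for all $x$. The next lemma follows from Bernstein's inequality and the exponential inequality of Giné, Latała and Zinn.

**Lemma 1** ([11]; [12, Theorem 3.4.8]). *Let $k\le n$, $|g|\le A$ and $Eg^2(X)\le D^2$. Let $G$ be canonical, $|G|\le A$ and $\sup_xEG^2(x,X)\le D^2$. For $y\ge1$ and an absolute constant $C$, each of the events*

$$\Big|\sum_{i\le k}\big(g(X_i)-Eg(X)\big)\Big|>Cy(\sqrt nD+A),\qquad \Big|\sum_{i<j\le k}G(X_i,X_j)\Big|>Cy^2(nD+A)$$

*has probability at most $Ce^{-y}$. In particular, the two sums are $\prec\sqrt nD+A$ and $\prec nD+A$.*

Statements like the following one are well known, see [13]. We prove the form that we need.

**Lemma 2.** *For fixed $0<\beta_1<\beta_2$, w.o.p. and uniformly in $n^{\beta_1}\le t\le n^{\beta_2}$,*

$$I_n(t)=(1+o(1))\,\overline U_n(t),\qquad \overline U_n(t)=\|K\|^2\frac{t^p}n+\frac B{(s!)^2}\,t^{-2s}.$$

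**Proof.** We have $f_n-f=n^{-1}\sum e_i+v$, where $e_i=K^t(\cdot-X_i)-K^t*f$ and $v=K^t*f-f$. Since $|\widehat K(\xi)-1|\le C|\xi|^s$, dominated convergence on the Fourier side gives $\|v\|^2\sim B(s!)^{-2}t^{-2s}$. Also $\|e_i\|^2=t^p\|K\|^2+O(1)$.

The product $\langle e_i,e_j\rangle$ is a canonical function of $(X_i,X_j)$ with $A=Ct^p$ and $D=Ct^{p/2}$. Further, $\langle e_i,v\rangle=g(X_i)-Eg(X)$ for $g=K^t*v$, with $A=C$ and $D=Ct^{-s}$. By Lemma 1 these terms contribute

$$\prec\frac{t^{p/2}}n+\frac{t^p}{n^2}+\frac{t^{-s}}{\sqrt n}+\frac1n\le C\big(t^{-p/2}+n^{-1}\big)\overline U_n(t).\qquad\square$$

We always have $I_n(t)\le C(1+t^p)$. Hence events of probability $O(n^{-\infty})$ may be ignored in computing $U(a\wedge n^\beta)$.

Let $\Phi=LK$ and $\Psi=\Phi*\Phi$. The function $\Psi$ is even and twice continuously differentiable, and it decreases rapidly together with these derivatives. Separating the diagonal terms in (1) gives

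$$F_n(t)^q=\kappa t^q+nl\,\big(V_n(t)+b_n\big),\qquad V_n(t)=\frac{t^q}{n^2}\sum_{i\ne j}\Psi\big(t(X_i-X_j)\big). \tag{2}$$

Introduce the notation

$$m=2s+\frac p2,\qquad \sigma^2=2\|\Psi\|^2\|f\|^2,\qquad N=\Big(\frac{Bn}\sigma\Big)^{1/m},\qquad \rho(t)=\Big(\frac tN\Big)^m,$$

$$\psi_u(x)=e^{pu/2}\Psi(e^ux),\qquad r(u)=\frac{\langle\psi_0,\psi_u\rangle}{\|\Psi\|^2}.$$

Note that $1/q<1/m<2/p$. Put

$$h_u(x,y)=\psi_u(x-y)-E\psi_u(x-X)-E\psi_u(y-X)+E\psi_u(X_1-X_2),$$

$$Z_n(u)=\frac2{n\sigma}\sum_{i<j}h_u(X_i,X_j).$$

Since $f$ is bounded, the three expectations in $h_u$ are $O(e^{-pu/2})$. Thus for $u\ge0$

$$|h_u|\le Ce^{pu/2},\qquad \sup_xEh_u^2(x,X)\le C,\qquad \sup_xE|h_u(x,X)|\le Ce^{-pu/2}. \tag{3}$$

Differentiation in $u$ replaces $\Psi$ by $\frac p2\Psi+x\cdot\nabla\Psi$, so (3) also holds for $\partial_uh_u$ and $\partial_u^2h_u$.

The density $w$ of $X_1-X_2$ satisfies $w(0)=\|f\|^2$ and $|w(x)-w(0)|\le\|f\|\,\|\nabla f\|\,|x|$. Consequently, for $u,v\ge0$,

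$$Eh_u(X_1,X_2)h_v(X_1,X_2)=\frac{\sigma^2}2\,r(u-v)+O\big(e^{-\min(u,v)/2}\big). \tag{4}$$

**Lemma 3.** *There are numbers $\delta_n\to0$ such that w.o.p., for all $t_n\le t\le n^{2/p}$,*

$$\Big|\frac{V_n(t)+b_n}B-1-\rho(t)Z_n(\log t)\Big|\le\delta_n\big(1+\rho(t)\big). \tag{5}$$

*Moreover,*

$$\sup_{0\le u\le\frac2p\log n}\big(|Z_n(u)|+|Z_n'(u)|\big)\prec1,\qquad \sup_{v\ge0}\,E\sup_{v\le u\le v+1}Z_n^2(u)\le C. \tag{6}$$

**Proof.** The first relation in (6) follows from (3) and Lemma 1. The second follows from $EZ_n^2+EZ_n'^2\le C$ and $\sup_{[v,v+1]}Z_n^2\le2\int_v^{v+1}(Z_n^2+Z_n'^2)$.

Hoeffding's decomposition reads

$$V_n(t)=\frac{n-1}n\|K^t*Lf\|^2+\frac{2(n-1)}{n^2}\sum_i\big(g_t(X_i)-Eg_t(X)\big)+B\rho(t)Z_n(\log t),$$

where $g_t=t^{2s}\Psi^t*f=t^s\Phi^t*K^t*Lf$. The first term tends to $B$ uniformly in $t\ge t_n$. The two expressions for $g_t$ give $|g_t|\le Ct^{2s}$ and $Eg_t^2(X)\le Ct^{2s}$. By Lemma 1 the second term is $\prec\sqrt y+y$, where

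$$y=t^{2s}/n=C\rho(t)^{2s/m}n^{-p/(2m)}.$$

Since $2s<m$, it is $\prec(1+\rho(t))n^{-p/(4m)}$. This proves (5). $\square$

**Theorem 1.** (a) *For each fixed $k\ge1$, w.o.p. $a_n^{(k)}/a_n^0=(1+\kappa+\dots+\kappa^{k-1})^{1/q}+o(1)$.*

(b) *If $\kappa<1$, then w.o.p. $a_n^*/a_n^0=(1-\kappa)^{-1/q}+o(1)$, and for every $\beta>1/q$*

$$\frac{U(a_n^*\wedge n^\beta)}{U(a_n^0)}\to(1-\kappa)^{-p/q}\Big(1-\frac{p\kappa}q\Big)>1 .$$

(c) *If $\kappa>1$, then with probability tending to one $a_n^*=\infty$ and $a_n^{(k)}\to\infty$ as $k\to\infty$.*

**Proof.** For $t\le Ca_n^0$ we have $\rho(t)=O(n^{m/q-1})$, and $m<q$. By (2), (5) and (6), w.o.p. and uniformly in $t_n\le t\le Ca_n^0$,

$$F_n(t)^q=\kappa t^q+(1+o(1))(a_n^0)^q .$$

This gives (a) and the first assertion of (b). The second follows from Lemma 2, because

$$\overline U_n(ca_n^0)/\overline U_n(a_n^0)=(2sc^p+pc^{-2s})/q .$$

For (c), it suffices to show that $nt^{-q}(V_n(t)+b_n)\ge-o(1)$ for all $t\ge t_n$, with probability tending to one. Indeed, (2) then gives $F_n(t)^q\ge\frac{1+\kappa}2t^q$ for all these $t$.

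Let $T=n^{3/(2p)}$. On $[t_n,n^{1/q}]$ the quantity in question is positive w.o.p. On $[n^{1/q},T]$ it is at least $-n^\varepsilon t^{-p/2}$ w.o.p., for any $\varepsilon>0$, by (5) and (6). Finally,

$$E\sup_{t\ge T}nt^{-q}|V_n(t)|\le CnE\big(1+T|X_1-X_2|\big)^{-p-1}\le CnT^{-p}\to0 .\qquad\square$$

**Corollary 1.** *For the standard Gaussian kernel $\kappa=(p+2)/4$. For $p\le3$ there is a nonnegative kernel satisfying* (K) *with $\kappa<1$. For $p\ge4$ every nonnegative kernel satisfying* (K) *has $\kappa>1$, so that $P(a_n^*=\infty)\to1$.*

**Proof.** For nonnegative kernels $s=2$, and integration by parts gives

$$\kappa=\frac1p\Big(\sum_j\mu_j+\sum_{i\ne j}\nu_i\nu_j\Big),\qquad \mu_j=\frac{\alpha_j^2\|K_j''\|^2}{\|K_j\|^2},\quad \nu_j=\frac{\alpha_j\|K_j'\|^2}{\|K_j\|^2}.$$

For Gaussian factors $\mu_j=3/4$ and $\nu_j=1/2$. For $K_j(x)=\frac{35}{32}(1-x^2)_+^3$ we have $\mu_j=143/270$ and $\nu_j=13/30$, whence $\kappa<0.91$ for $p\le3$.

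The numbers $\mu_j,\nu_j$ do not change when $K_j$ is rescaled, so let $\alpha_j=1$ and put $z_j=\|K_j\|^2$. For densities of unit variance, the inequalities of Epanechnikov [14] and Terrell [15] and the sharp Nash inequality [16] state, respectively,

$$z_j\ge\frac3{5\sqrt5},\qquad \|K_j''\|^2\ge\frac{35}{243},\qquad \|K_j'\|^2\ge\frac{16\pi^2}{27}z_j^3 .$$

Thus $z_j>0.268$, $\mu_j\ge0.144/z_j$ and $\nu_j\ge5.848z_j^2\ge0.421$. For $p\ge4$ we obtain

$$\kappa\ge\frac1p\sum_j(\mu_j+3\cdot0.421\,\nu_j)\ge\min_{z\ge0.268}\Big(\frac{0.144}z+7.38z^2\Big)>1.06,$$

the minimum being attained at the left endpoint. $\square$

**3.** Let now $\kappa=1$. By (2), for $T\ge t_n$,

$$\{a_n^*>T\}=\{V_n(t)+b_n>0\ \text{ for all }t\in[t_n,T]\}. \tag{7}$$

In view of (5), we must find how long $Z_n$ can stay above a curve tending to zero.

Let $Z$ be the centered stationary Gaussian process with covariance $r$. The map $u\mapsto\psi_u$ is twice continuously differentiable in $L_2$. Hence $Z$ has continuously differentiable paths, and $\sup_{[0,1]}|Z'|\le\int_0^1(|Z'|+|Z''|)$ has all moments.

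Since $\widehat\Psi=\widehat\Phi^2\ge0$, Plancherel's theorem gives $r\ge0$ for every kernel. Also $r(u)\le Ce^{-p|u|/2}$. We denote the standard normal distribution function by $\mathcal N$. The next lemma collects standard facts, cf. [10], [17].

**Lemma 4.** *The persistence exponent*

$$\lambda=-\lim_{T\to\infty}T^{-1}\log P(Z>0\text{ on }[0,T])$$

*exists, and $0<\lambda<\infty$. For a closed interval $J$ of length $T$, a continuous function $c$ on $J$, and $\varepsilon>0$,*

$$\mathcal N^{-1}\big(P(Z>c-\varepsilon\text{ on }J)\big)\le\mathcal N^{-1}\big(P(Z>c\text{ on }J)\big)+C\varepsilon\sqrt{T+1}. \tag{8}$$

*Consequently, with $\varepsilon$ of either sign,*

$$\lim_{\varepsilon\to0}\ \limsup_{T\to\infty}\big|T^{-1}\log P(Z>\varepsilon\text{ on }[0,T])+\lambda\big|=0. \tag{9}$$

**Proof.** As $r\ge0$, Slepian's inequality shows that $P(Z>0\text{ on }[0,T])$ is supermultiplicative in $T$. It is positive for small $T$, so the limit exists and is finite.

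For large $M$ the covariance matrix of $Z(M),\dots,Z(kM)$ has its spectrum in $[1/2,3/2]$. The density of this vector is then at most $3^{k/2}$ times that of $N(0,\frac32I)$. All its coordinates are therefore positive with probability at most $(\sqrt3/2)^k$. Hence $\lambda>0$.

Let $J=[0,T]$ and $\zeta=\int_0^{T+1}Z\big/\int_0^1r$. Then $h(u)=EZ(u)\zeta\ge1$ on $J$, and $E\zeta^2\le C(T+1)$. The law of $Z+\varepsilon h$ has density $\exp(\varepsilon\zeta-\varepsilon^2E\zeta^2/2)$ with respect to that of $Z$. The Neyman–Pearson lemma now gives (8). Relation (9) follows, since $\mathcal N^{-1}(y)\sim-\sqrt{2\log(1/y)}$ as $y\to0$. $\square$

In the next proof we use Hall's martingale [7] and Lindeberg's replacement method with a smoothed maximum, as in [18]. We choose a test function whose derivatives are bounded by multiples of the function itself. This makes the error relative.

**Lemma 5.** *Fix $0<\beta_1<\beta_2<2/p$ and $\varepsilon>0$. Let $J_n\subset[\beta_1\log n,\beta_2\log n]$ be closed intervals, and let $c_n$ be nonrandom functions on $J_n$ with uniformly bounded Lipschitz constants. Then*

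$$P(Z_n>c_n\text{ on }J_n)\le(1+o(1))\,P(Z>c_n-\varepsilon\text{ on }J_n)+O(n^{-\infty}).$$

*The same holds with $Z_n$ and $Z$ interchanged.*

**Proof.** Put $\eta=\min(1/2,\ \beta_1/2,\ 1-p\beta_2/2)$. We have $Z_n=\sum_{j=1}^n\xi_j$, where

$$\xi_j(u)=\frac2{n\sigma}\sum_{i<j}h_u(X_i,X_j)$$

are martingale differences. Lemma 1, applied conditionally on $X_j$, and (3) give

$$\sup_{J_n}|\xi_j|\prec n^{-1/2}+n^{p\beta_2/2-1}\le2n^{-\eta}. \tag{10}$$

The conditional covariance is

$$\Gamma_j(u,v)=E\big(\xi_j(u)\xi_j(v)\mid X_1,\dots,X_{j-1}\big)=\frac4{n^2\sigma^2}\sum_{i,i'<j}G(X_i,X_{i'}),$$

where $G(x,y)=Eh_u(x,X)h_v(y,X)$. By (3), $|G|\le C$, and both $E|G(x,X)|$ and $E|G(X,x)|$ are at most $Ce^{-p(u+v)/2}$.

Thus for $u,v\in J_n$ the function $G(x,y)+G(y,x)$ is canonical with $A=C$ and $D=Cn^{-p\beta_1/2}$. The sum of the terms with $i\ne i'$ is therefore $\prec n^{1-\eta}$. The sum of the terms with $i=i'$ differs from its mean by $\prec\sqrt n$. By (4),

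$$\Gamma_j(u,v)-w_jr(u-v)\prec n^{-1-\eta},\qquad w_j=\frac{2(j-1)}{n(n-1)},\qquad \sum_jw_j=1. \tag{11}$$

Let $\delta=\eta/7$ and $\Lambda=n^\delta$. Take a grid $u_1,\dots,u_d$ in $J_n$ with mesh at most $n^{-\delta}$ and $d\le n^{2\delta}$. We regard the processes as vectors on this grid, with the maximum norm $|\cdot|$. Put

$$\varphi(y)=\Big(1+\sum_{k=1}^de_k(y)\Big)^{-1},\qquad e_k(y)=\exp\{-\Lambda(y_k-c_n(u_k)+\varepsilon/2)\}.$$

With $\pi_k=e_k\varphi$ we have

$$\sum_k\pi_k\le1,\qquad \partial_k\varphi=\Lambda\varphi\pi_k,\qquad \partial_i\pi_k=\Lambda\pi_k(\pi_i-1_{\{i=k\}}).$$

Therefore

$$\sum_{k_1,\dots,k_\nu}|\partial_{k_1}\cdots\partial_{k_\nu}\varphi|\le C\Lambda^\nu\varphi\quad(\nu\le3),\qquad \varphi(y+z)\le e^{\Lambda|z|}\varphi(y). \tag{12}$$

Let $\zeta_j$ be independent centered Gaussian vectors, independent of the sample, with covariances $w_jr(u_i-u_k)$. Their sum has the law of $Z$ on the grid. Put

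$$Y_j=\xi_1+\dots+\xi_j,\qquad \varphi_j(y)=E\varphi(y+\zeta_{j+1}+\dots+\zeta_n),\qquad P_j=E\varphi_j(Y_j).$$

Then $P_n=E\varphi(Z_n)$, $P_0=E\varphi(Z)$ and

$$P_j-P_{j-1}=E\big[\varphi_j(Y_{j-1}+\xi_j)-\varphi_j(Y_{j-1}+\zeta_j)\big].$$

The functions $\varphi_j$ are at most one and also satisfy (12). Hence the remainder in the second order Taylor expansion of $\varphi_j(y+z)$ at $y$ is at most

$$C\Lambda^3|z|^3\big(\varphi_j(y)+1_{\{\Lambda|z|>1\}}\big).$$

Expand both terms at $Y_{j-1}$. The linear terms have mean zero. Since $|\xi_j|\le Cn$, the exceptional events in (10) and (11) contribute $O(n^{-\infty})$, and so does the event $\Lambda|\zeta_j|>1$. The other contributions are at most $E\varphi_j(Y_{j-1})$ multiplied by the following factors:

- $C\Lambda^2n^{\delta-1-\eta}$ for the difference of the quadratic terms, by (11);
- $C\Lambda^3n^{\delta-\eta}d/n$ for the remainder with $\xi_j$, since w.o.p. $|\xi_j|^3\le n^{\delta-\eta}\sum_k\xi_j^2(u_k)$ and $\Gamma_j(u_k,u_k)\le C/n$;
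- $C\Lambda^3dn^{-3/2}$ for the remainder with $\zeta_j$.

Each factor is $O(n^{-1-\delta})$. By (12), for large $n$,

$$\varphi_{j-1}(y)=E\varphi_j(y+\zeta_j)\ge e^{-1}P(\Lambda|\zeta_j|\le1)\,\varphi_j(y)\ge\varphi_j(y)/4 .$$

Hence $|P_j-P_{j-1}|\le Cn^{-1-\delta}P_{j-1}+O(n^{-\infty})$ uniformly in $j$. After $n$ steps we obtain

$$E\varphi(Z_n)=\big(1+O(n^{-\delta})\big)E\varphi(Z)+O(n^{-\infty}). \tag{13}$$

If $y_k>c_n(u_k)$ for all $k$, then $\varphi(y)\ge1-de^{-\Lambda\varepsilon/2}$. If $y_k\le c_n(u_k)-3\varepsilon/4$ for some $k$, then $\varphi(y)\le e^{-\Lambda\varepsilon/4}$. Finally, $\sup_{J_n}(|Z_n'|+|Z'|)\prec1$. So w.o.p. both $Z_n-c_n$ and $Z-c_n$ vary by less than $\varepsilon/4$ between neighbouring grid points. Both assertions now follow from (13). $\square$

Define

$$\tau=\inf\{u\in R_1:\ Z(u)\le-e^{-mu}\}.$$

Almost surely $\tau>-\infty$ by the Borel–Cantelli lemma, and $\tau<\infty$ by (9). Also $P(\tau\le x)>0$ for every $x$, so $\tau$ is not constant.

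**Theorem 2.** *Let $\kappa=1$. Then*

$$\frac{a_n^*}N\to e^\tau,\qquad \frac n{N^p}I_n(a_n^*)\to\|K\|^2e^{p\tau} \tag{14}$$

*in distribution. For every $\beta$ with $1/m<\beta<2/p$,*

$$P(a_n^*>n^\beta)=n^{-\lambda(\beta-1/m)+o(1)}, \tag{15}$$

$$U(a_n^*\wedge n^\beta)=n^{p/m-1+(p-\lambda)_+(\beta-1/m)+o(1)}. \tag{16}$$

**Proof.** We work on the event where (5) holds, and use (7).

Fix $x$ and a large $M$. By the second part of (6) and Chebyshev's inequality,

$$P\big(\rho(t)|Z_n(\log t)|>1/2\text{ for some }1\le t\le Ne^{-M}\big)\le Ce^{-2mM}.$$

Outside this event $V_n+b_n>0$ on $[t_n,Ne^{-M}]$ for large $n$.

Put $J_n=\log N+[-M,x]$ and $c_n(u)=-e^{-m(u-\log N)}$. For any $\varepsilon>0$ and large $n$, positivity of $V_n+b_n$ on $[Ne^{-M},Ne^x]$ follows from $Z_n>c_n+\varepsilon$ on $J_n$, and it implies $Z_n>c_n-\varepsilon$ on $J_n$. By Lemma 5, stationarity and (8), its probability tends to $P(Z(u)>-e^{-mu}\text{ on }[-M,x])$. Letting $M\to\infty$ gives $P(a_n^*>Ne^x)\to P(\tau>x)$. This is the first relation in (14). The second follows from Lemma 2, since $1/m>1/q$.

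Next fix a small $\varepsilon>0$. For large $n$ the event $a_n^*>n^\beta$ implies

$$Z_n>-\varepsilon\quad\text{on }[\log N+\log\log n,\ \beta\log n]. \tag{17}$$

In the other direction, (5) and (6) show that w.o.p.

$$a_n^*>Nn^{-\varepsilon}. \tag{18}$$

If in addition $Z_n>\varepsilon$ on $[\log N-\varepsilon\log n,\ \beta\log n]$, then $a_n^*>n^\beta$ by (5). Apply Lemma 5 to these two events concerning $Z_n$, and then let $\varepsilon\to0$ using (9). This gives (15).

By (18) and Lemma 2, for every $\beta>1/m$,

$$U(a_n^*\wedge n^\beta)\sim\|K\|^2n^{-1}E(a_n^*\wedge n^\beta)^p. \tag{19}$$

For a fixed partition $1/m<\gamma_1<\dots<\gamma_k=\beta$ we have

$$\max_in^{p\gamma_i}P(a_n^*>n^{\gamma_i})\le E(a_n^*\wedge n^\beta)^p\le n^{p\gamma_1}+\sum_{i<k}n^{p\gamma_{i+1}}P(a_n^*>n^{\gamma_i}). \tag{20}$$

Substituting (15) and refining the partition, we obtain (16). $\square$

**4.** We turn to the standard Gaussian kernel in the plane. Here $p=s=2$, $q=6$, $m=5$ and $\kappa=1$. Since $\widehat\Psi(\xi)=|\xi|^4e^{-|\xi|^2}$, the covariance $r(u)$ is proportional to $e^{-5u}(1+e^{-2u})^{-5}$. Thus

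$$r(u)=\operatorname{sech}^5u .$$

Dembo and Mukherjee [10] proved the following. The solution of the heat equation in $R_d$ with white noise initial data keeps its sign at a given point during the time $[1,T]$ with probability $T^{-\theta_d+o(1)}$, where $\theta_d$ is the persistence exponent of the covariance $\operatorname{sech}^{d/2}(u/2)$. In our case, therefore,

$$\lambda=2\theta_{10}.$$

To show that the risk diverges we need $\lambda<5/4$. The inequality $\theta_{10}\le5\theta_2$ of [10], with the value $\theta_2=3/16$ from [19], gives only $\lambda\le15/8$.

**Lemma 6.** *For $r(u)=\operatorname{sech}^5u$ we have $\lambda<1.22$.*

**Proof.** Write $Z(u)=\int g(u-v)dW(v)$, where $g(v)=c\exp(5v-e^{2v})$ and $W$ is a Wiener process on the line. For a large even integer $M$ put

$$Z^\circ(u)=\int_0^M\sum_{k\in\mathbb Z}g(u-v+kM)\,dW(v).$$

This process is $M$-periodic, with covariance $\sum_kr(u+kM)$.

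On $[\sqrt M,M-\sqrt M]$ the difference $Z-Z^\circ$ and its derivative have variances $O(e^{-\sqrt M})$. Bound the supremum of the difference by the integral of its modulus and that of its derivative. Gaussian moment bounds then show that it exceeds a fixed $\varepsilon>0$ with probability $O(e^{-M^2})$. Hence (9) gives

$$P(Z^\circ>0\text{ everywhere})\le e^{-\lambda M+o(M)}. \tag{21}$$

We bound this probability from below by a change of measure. Let

$$r_1(u)=\operatorname{sech}u\,\big(\operatorname{sech}^2u-\tfrac13\big)^2\ge0 .$$

Let $S,S_1$ be the Fourier transforms of $r,r_1$, and put $S_2=2S-S_1$. The transform of $\operatorname{sech}$ is $\pi\operatorname{sech}(\pi\omega/2)$, and $(\operatorname{sech}^k)''=k^2\operatorname{sech}^k-k(k+1)\operatorname{sech}^{k+2}$. It follows that $S,S_1,S_2$ equal $\frac\pi{24}\operatorname{sech}\frac{\pi\omega}2$ multiplied, respectively, by

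$$\omega^4+10\omega^2+9,\qquad \omega^4+2\omega^2+\tfrac{11}3,\qquad \omega^4+18\omega^2+\tfrac{43}3 .$$

Let $P^\circ$ be the law of $Z^\circ$, and let $Q$ be the Gaussian law with mean $1$ and covariance $\sum_kr_1(u+kM)$. In the real orthonormal trigonometric basis on $[0,M]$ the coordinates are independent under both laws. Their variances are $S(2\pi k/M)$ and $S_1(2\pi k/M)$, $k\in\mathbb Z$. The only nonzero mean is $\sqrt M$, for the constant coordinate under $Q$.

A coordinate with mean $\mu$ contributes the factor $S(S_1S_2)^{-1/2}e^{\mu^2/S_2}$ to $\int(dQ/dP^\circ)^2dP^\circ$. The product converges, because $\log(S^2/S_1S_2)=O(\omega^{-4})$. Therefore

$$\frac1M\log\int\Big(\frac{dQ}{dP^\circ}\Big)^2dP^\circ\to\frac1{S_2(0)}+\frac1{4\pi}\int\log\frac{S^2}{S_1S_2}\,d\omega .$$

For $a,b>0$, factorization of the polynomial gives

$$\int\log(1+a\omega^{-2}+b\omega^{-4})\,d\omega=2\pi\sqrt{a+2\sqrt b}.$$

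So the limit equals

$$\frac{72}{43\pi}+\frac12\Big(8-\sqrt{2+2\sqrt{11/3}}-\sqrt{18+2\sqrt{43/3}}\Big)=0.797\ldots<0.8 .$$

Further, $r_1(0)=4/9$ and $-r_1''(0)/r_1(0)=7$. The $Q$-probability of positivity on an interval of length $2$ is at least the probability of a positive initial value minus the mean number of downcrossings of zero. By Rice's formula, as $M\to\infty$ this difference tends to

$$\mathcal N(3/2)-\frac{\sqrt7}\pi e^{-9/8}=0.6597\ldots$$

The covariance under $Q$ is nonnegative. By Slepian's inequality, the set $\mathcal A$ of everywhere positive paths has $Q(\mathcal A)\ge0.659^{M/2}$ for large $M$. The Cauchy–Schwarz inequality gives

$$P^\circ(\mathcal A)\ge Q(\mathcal A)^2\Big/\int(dQ/dP^\circ)^2dP^\circ\ge0.659^Me^{-0.8M}.$$

Comparing with (21), we find $\lambda\le0.8-\log0.659<1.22$. $\square$

For $t$ of order $n$ or larger, only a few pairs of observations contribute appreciably to $V_n(t)$, and Lemma 5 does not apply. We treat this range separately.

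**Lemma 7.** *For the standard Gaussian kernel in the plane and every $\beta\ge1$,*

$$P(a_n^*>n^\beta)\le n^{-4\lambda/5-2(\beta-1)+o(1)}.$$

**Proof.** Let $d_{ij}=|X_i-X_j|$ and $d_*=\min_{i\ne j}d_{ij}$. We first show that, for a constant $C_0$, w.o.p.

$$a_n^*\le C_0/d_*. \tag{22}$$

We have $\Psi(x)=\chi(|x|)$, where $\chi(z)=(4\pi)^{-1}(2-4y+y^2)e^{-y}$ and $y=z^2/4$. Hence

$$\int_0^\infty\chi(z)z^2dz=\frac1\pi\Big(2\Gamma(\tfrac32)-4\Gamma(\tfrac52)+\Gamma(\tfrac72)\Big)=-\frac1{8\sqrt\pi}<0 .$$

Choose $C_0$ so that $\int_0^A\chi(z)z^2dz\le-c$ for all $A\ge C_0$. With $T=C_0/d_*$ we get

$$\int_0^TV_n(t)t^{-4}dt\le-cn^{-2}\sum_{i\ne j}d_{ij}^{-3}.$$

A fixed square of probability at least $3/4$ contains at least $n/2$ observations w.o.p. Divide it into $\lfloor\sqrt n/2\rfloor^2$ equal squares. At least $n/4$ observations then share a square with another one, and so have a neighbour within $Cn^{-1/2}$. Thus the last integral is at most $-c\sqrt n$, and $T\ge c\sqrt n>t_n$.

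Since $|V_n(t)|\le Ct^6$, the integral over $[0,t_n]$ is $O(t_n^3)=o(\sqrt n)$. It follows that

$$\int_{t_n}^T\big(V_n(t)+b_n\big)t^{-4}dt<0,$$

and (7) gives (22).

Fix a small $\varepsilon>0$ and put $J_n=[\log N+\log\log n,\ (1-\varepsilon)\log n]$. By (17), (22) and symmetry in the observations,

$$P(a_n^*>n^\beta)\le n^2P\big(Z_n>-\varepsilon\text{ on }J_n,\ d_{n-1,n}\le C_0n^{-\beta}\big)+O(n^{-\infty}).$$

The process $Z_n-\xi_n$ depends only on $X_1,\dots,X_{n-1}$. By (10), it differs from $Z_n$ on $J_n$ by less than $\varepsilon$ w.o.p. Given $X_1,\dots,X_{n-1}$, the probability that $d_{n-1,n}\le C_0n^{-\beta}$ is at most $Cn^{-2\beta}$. Therefore

$$\begin{aligned}P(a_n^*>n^\beta)&\le Cn^{2-2\beta}P(Z_n-\xi_n>-2\varepsilon\text{ on }J_n)+O(n^{-\infty})\\&\le Cn^{2-2\beta}P(Z_n>-3\varepsilon\text{ on }J_n)+O(n^{-\infty}).\end{aligned}$$

The length of $J_n$ is $(4/5-\varepsilon+o(1))\log n$. It remains to apply Lemma 5 and (9), letting $\varepsilon\to0$. $\square$

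**Theorem 3.** *Let $K$ be the standard Gaussian kernel in $R_2$, and let $f$ be any bounded density whose weak derivatives up to the second order belong to $L_2$. Let $t_n\to\infty$, $t_n=o(n^{1/6})$ and $0\le b_n\to0$. Then w.o.p. the iterates $a_n^{(k)}$ increase to the finite limit $a_n^*$, and*

$$n^{3/5}I_n(a_n^*)\to\frac1{4\pi}\Big(\frac B\sigma\Big)^{2/5}e^{2\tau}$$

*in distribution. For every $\beta>1/5$,*

$$\lim_{n\to\infty}\frac{\log U(a_n^*\wedge n^\beta)}{\log n}=-\frac35+2(1-\theta_{10})\Big(\min(\beta,1)-\frac15\Big). \tag{23}$$

*For $\beta\ge1$ the limit equals $1-\frac85\theta_{10}>0.024$, so that $U(a_n^*\wedge n^\beta)\to\infty$.*

**Proof.** The function $F_n$ is nondecreasing, and w.o.p. $F_n(t_n)>t_n$ by Theorem 1(a). So the iterates increase to $a_n^*$, which is finite w.o.p. by (22). The convergence in distribution is (14), with $\|K\|^2=1/(4\pi)$.

By Lemma 6, $\lambda=2\theta_{10}<2$. Hence for $\beta<1$ relation (23) is (16).

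Let $\beta\ge1$. By (15) and Lemma 7,

$$n^{2\gamma}P(a_n^*>n^\gamma)\le n^{2-4\lambda/5+o(1)}$$

for every $\gamma>1/5$. By (15), the exponent of the left side approaches $2-4\lambda/5$ as $\gamma\uparrow1$. Now (19) and (20) give $U(a_n^*\wedge n^\beta)=n^{1-4\lambda/5+o(1)}$. Finally, $1-4\lambda/5>0.024$ by Lemma 6. $\square$

Note. The exact value of $\theta_{10}$ is not determined here. The simulations of Newman and Loinaz [20] give $\theta_{10}\approx0.4587$, which corresponds to a risk of about $n^{0.27}$ for $\beta\ge1$. For comparison, by Theorem 1(a) and Lemma 2, any fixed number of steps, with the same truncation, gives a risk of order $n^{-2/3}$.
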